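# The exact trade-off between experiments and samples in sparse unpaired measurement integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Two discrete quantities $X$ and $Y$ are measured on separate samples from one population. Each individual also carries the label $L$ of the experiment that selected it, and $L$ is independent of $Y$ given $X$. We ask how many experiments and samples are needed to learn the joint distribution of $(X,Y)$ when each value of $Y$ can arise from at most $k$ values of $X$. The experiments are fixed in advance and may have arbitrary selection probabilities. Let $X$ and $Y$ take $N_X$ and $N_Y$ values, and let $k$ and $N_X/k$ grow with $N_X\le kN_Y$. With $\delta k$ experiments and $kN_Y(N_X/k)^\rho$ samples per dataset, we prove that the minimax total variation error, optimized over all designs, converges to
$$\bigl(1-\delta(1-e^{-\rho/2})\bigr)_+ .$$
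The identified set, which makes no use of sparsity, follows a different law: its minimax diameter converges to $(1-\delta/2)_+$. Finally, we construct confidence sets whose worst-case expected diameter over sparse distributions matches the minimax error. They cover every joint distribution, sparse or not, when probability is taken over a randomized design as well as the data.

## 1 Introduction

Marginal distributions constrain a joint distribution but rarely determine it [1, 2]. Loper *et al.* [3] showed how to sharpen these constraints with a side variable $L$ that is recorded in both datasets and is independent of $Y$ given $X$. In their application, $X$ is the type of a neuron, $Y$ is a noisy reading of that type, and $L$ is the Cre/Lox experiment that selected the cell. They proved that the link from $X$ to $Y$ is not generally identifiable when there are fewer experiments than types. Their Markov Link Intervals bound the link instead, and they proposed further experiments to narrow the intervals that remained wide.

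This raises a planning question: how many experiments are needed, and how far can extra cells make up for missing experiments? We answer it for sparse links, where each reading can come from at most $k$ types.

Identification under sparsity has been studied before. Schur *et al.* [4] show that unpaired instrumental regression needs at least $2k$ instruments to identify every $k$-sparse effect, and they give consistent estimators. Exactly $2k+1$ linear measurements are needed to single out every nonnegative $k$-sparse vector among all nonnegative vectors [5, 6]; the stability of such recovery is studied in [7]. These results do not give the optimal exchange rate between measurements and samples.

The closest work concerns support recovery in Gaussian noise [8, 9, 10]. Fletcher, Rangan and Goyal [10] give the coordinates geometrically decreasing powers and detect them in order. Their sufficient number of measurements is additive: $k$ for the unknown amplitudes, plus a term for the support. We borrow their idea of unequal powers, and show that the optimal trade-off in our problem is not additive. Acharya *et al.* [11] estimate sparse distributions through channels with few outputs. Their hashing scheme draws a new channel for each sample, which here would mean new experiments for every cell.

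In this paper we find the exact limit of the minimax error, optimized over all non-adaptive designs. The main new ingredient is an information inequality that holds for every design. A matching design spreads the selectivity of the experiments over many scales. We also find the smallest achievable diameter of the identified set, and show that randomizing the design can give valid confidence sets smaller than this. To our knowledge, neither limit was previously known.

## 2 Formal problem statement and notation

Let $p$ be the distribution of $(X,Y)$ on $\{1,\dots,N_X\}\times\{1,\dots,N_Y\}$. We call the values of $X$ *types*. A *design* is a conditional distribution $z(\ell\mid x)$ on at most $N_L$ labels, which we call *experiments*. The triple $(L,X,Y)$ has distribution $z(\ell\mid x)\,p_{xy}$. This is the model $\pi_\ell\alpha_{\ell,x}\beta_{x,y}$ of [3], factored to separate the population from the experimenter's choices. We observe
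$$\mathcal D^X:\ n\text{ independent copies of }(L,X),\qquad \mathcal D^Y:\ m\text{ further independent copies of }(L,Y).$$
The design may be random. It is drawn before sampling and cannot depend on $p$.

Errors and diameters are measured in total variation (TV). The diameter of a set of distributions is thus the widest interval that it assigns to the probability of any event. The *identified set* $\Theta(z,p)$ consists of all $p'$ that give the same distributions of $(L,X)$ and $(L,Y)$ as $p$ does. It is the observational equivalence class of [3].

Let $\mathcal P_k$ be the set of all $p$ such that, for each $y$, at most $k$ types have $p_{xy}>0$. The locations and sizes of the positive entries are unrestricted. Write
$$s=kN_Y,\qquad M=N_X/k .$$
With paired data, the empirical distribution is consistent on $\mathcal P_k$ once the sample size is much larger than $s$. We measure the unpaired sample size against this baseline, and take limits along sequences satisfying
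$$k\to\infty,\quad M\to\infty,\quad N_X\le s,\quad \frac{N_L}{k}\to\delta,\quad m=sM^{\rho+o(1)},\quad n\ge m, \tag{1}$$
where $\delta,\rho\in(0,\infty)$. The condition $N_X\le s$ is necessary for all types to be able to occur together. Designs and estimators may depend on the sizes in (1). All logarithms are natural.

## 3 Optimal designs for estimating the link

We begin with a barrier that no amount of data removes.

**Theorem 1** (Size of the identified set)**.**

1. *Let $M>1$. For each $y$ choose $k$ distinct types uniformly at random, independently across $y$, and let $p$ be uniform on the resulting $s$ pairs. For every design $z$,*
$$\mathbb E\,\operatorname{diam}\Theta(z,p)\ \ge\ 1-\frac{N_LN_Y+N_X}{2s}-\frac4{\log M}.$$
2. *Under (1), with the infimum over all random designs,*
$$\inf_z\ \sup_{p\in\mathcal P_k}\ \mathbb E\,\operatorname{diam}\Theta(z,p)\ \longrightarrow\ (1-\delta/2)_+ .$$

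The bound of [6] shows that some sparse vector is unidentified. Theorem 1 concerns typical links, allows for the known marginal of $X$, and says how much mass is undetermined. It applies to the likelihood region behind the Markov Link Intervals, since that region contains the whole identified set whenever it contains the truth.

An estimator that uses sparsity can pass this barrier. Our main result says exactly how well it can do.

**Theorem 2** (Exact minimax risk)**.** *Under (1), with the infimum over all random designs and all estimators,*
$$\inf_{z,\tilde p}\ \sup_{p\in\mathcal P_k}\ \mathbb E\,\mathrm{TV}(\tilde p,p)\ \longrightarrow\ R(\delta,\rho)\triangleq\bigl(1-\delta(1-e^{-\rho/2})\bigr)_+ .$$
*The limit is attained by an estimator that sees only $(\mathcal D^X,\mathcal D^Y)$ and is not told the realized design. The lower bound holds even if the design and the marginal of $X$ are known exactly.*

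So under (1), uniformly consistent estimation is possible if and only if
$$\delta>1\qquad\text{and}\qquad \rho\ \ge\ 2\log\frac{\delta}{\delta-1}. \tag{2}$$

Here is a heuristic for the formula. Fix a reading $y$, and examine the distribution of $L$ given $Y=y$ at resolution $M^{-u}$. The sample size lets $u$ run from $0$ to $\rho/2$. Suppose that $a(u)$ of the types behind $y$ have been located by resolution $M^{-u}$. Their frequencies are unknown real numbers, so they occupy $a(u)$ of the $N_L$ coordinates at every finer resolution. Each remaining coordinate supplies $\log M$ nats per unit of $u$, which is the cost of locating one more type. Hence
$$a'(u)=N_L-a(u),\qquad a(\rho/2)=N_L(1-e^{-\rho/2}).$$
Lemma 5 turns this into a rigorous bound for every design. The heuristic also suggests the optimal design: the selection probabilities of type $x$ should depart from uniformity by $M^{-u_x}$, where $u_x$ has a truncated exponential distribution.

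One attraction of Markov Link Intervals is that their validity needs no structural assumption on the link. Randomization lets us keep this property.

**Theorem 3** (Confidence sets)**.** *Under (1), there are random designs, sets $\hat\Theta$ computed from $(\mathcal D^X,\mathcal D^Y)$, and numbers $\epsilon\to0$ such that:*

1. *$\mathbb P(p\in\hat\Theta)\ge1-\epsilon$ for every distribution $p$, whether or not $p\in\mathcal P_k$. The probability is over both the design and the data.*
2. *$\sup_{p\in\mathcal P_k}\mathbb E\,\operatorname{diam}\hat\Theta\to R(\delta,\rho)$.*

*No procedure with the first property achieves a smaller limit in the second.*

If $\delta<2$ and $\rho>2\log2$, then $R(\delta,\rho)<1-\delta/2$. In worst-case expected diameter, these sets are then smaller than the identified set of any design. This is possible because their coverage is not conditional on the design. Once a design is drawn, distant distributions may fit the data perfectly, but a distribution fixed beforehand is unlikely to be one of them.

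Appendix A describes the design, the estimator and the confidence set. Appendix B contains the proofs.

## 4 Examples

The table evaluates the limits above. For comparison it includes the additive rule $\delta=1+2/\rho$. This is the most favorable form of the Gaussian sufficient condition in [10, eq. (33)], with $M^\rho$ in the role of the signal-to-noise ratio.

| $\delta=N_L/k$ | Smallest $\rho$ for consistency, from (2) | $\rho$ from the additive rule | Minimax diameter of the identified set |
|---|---|---|---|
| 1.01 | 9.23 | 200 | 0.495 |
| 1.1 | 4.80 | 20 | 0.45 |
| 1.5 | 2.20 | 4 | 0.25 |
| 2 | 1.39 | 2 | 0 |
| 10 | 0.21 | 0.22 | 0 |

For cell-type studies, the results have three qualitative messages.

- The number of experiments is governed by how many types can be confused in one reading. The total number of types enters through the sample size.
- Identification and affordable estimation have different thresholds. At $\delta=2$ the identified set can be made to shrink to a point, yet the worst case requires about $M^{1.39}$ times the paired baseline.
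- As $\delta\downarrow1$, the exponent of this overhead grows only logarithmically in $1/(\delta-1)$.

The lower bounds apply to any library of Cre/Lox experiments fixed in advance. The upper bounds assume free choice of selection probabilities, and the estimator uses exhaustive search. We make no claim that the limits are numerically accurate for datasets of the size studied in [3].

## 5 Conclusions

For sparse Markov links in regime (1), we have determined the exact trade-off between experiments, samples and accuracy. Confidence sets that are valid over the randomization of the design attain the same trade-off, while the identified set obeys a different law.

Three questions remain open. The first is the best diameter at finite $\rho$ when coverage must hold conditionally on the design. The second is whether sequentially chosen experiments improve on Theorem 2. The third is the exact trade-off for links that are only approximately sparse.

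## A Design and estimator details

The construction hashes types into blocks, as in [12], and checks its own output with a random linear sketch, as in [13].

Fix $\theta\in(0,1)$, $g>0$ and an integer $t\ge5$ such that
$$\theta<\delta\,(1-4/t)(1-e^{-g}),\qquad g+1/t<\rho/2. \tag{3}$$
These conditions allow $\theta$ arbitrarily close to $1-R(\delta,\rho)$. Fix also a large integer $D$, and put
$$D'=(1-4/t)D,\qquad B=\Bigl\lfloor\frac{N_L-1}{D+3}\Bigr\rfloor,\qquad h=M^{-1/t},\qquad \Lambda=\log M .$$
Let $\mathbb H$ be the $D$-dimensional space of vectors in $\mathbb R^{D+1}$ whose coordinates sum to zero. We write $|\cdot|$ for the Euclidean norm.

**1. Draw the design.** Each block $b\le B$ has $D+1$ *graded* experiments $(b,i)$ and two *audit* experiments $(b,\pm)$. One further experiment receives all discarded types.

Each type is retained with probability $\theta$ and is otherwise discarded. A retained type $x$ receives:

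- a uniformly random block $b$;
- an exponent $u_x$ with density $e^{-u}/(1-e^{-g})$ on $[0,g]$;
- a direction $\phi_x$, uniform on the unit sphere of $\mathbb H$;
- a number $\sigma_x$, uniform on $[-1,1]$.

All these choices are independent. With $v_x=M^{-u_x}\phi_x$, set
$$z((b,i)\mid x)=\frac{1+v_{x,i}}{2(D+1)},\qquad z((b,\pm)\mid x)=\frac{1\pm\sigma_x}{4}.$$

**2. Summarize the data.** Give a sample with label $(b,i)$ the score $(D+1)e_i-\mathbf 1\in\mathbb H$, where $e_i$ is the $i$th basis vector. Give a sample with label $(b,\pm)$ the score $\pm1$. For type $x$, graded scores have mean $v_x$ and audit scores have mean $\sigma_x$.

In $\mathcal D^X$, let $n_x$ be the smaller of the numbers of graded and audit samples of type $x$. If $n_x\ge1$, the block of $x$ is observed. Let $\hat v_x$ and $\hat\sigma_x$ be the averages of the first $n_x$ scores of each kind.

In $\mathcal D^Y$, consider the samples with label in block $b$ and $Y=y$. Let $\hat W_{by}$ be their number divided by $m$. Let $\hat\xi_{by}$ and $\hat\zeta_{by}$ be $2/m$ times the sums of their graded and audit scores. Given the design, these statistics have means
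$$W_{by}=\sum_{x\in b}p_{xy},\qquad \xi_{by}=\sum_{x\in b}p_{xy}v_x,\qquad \zeta_{by}=\sum_{x\in b}p_{xy}\sigma_x .$$
Their mean squared errors are at most $W_{by}/m$, $2(D+1)^2W_{by}/m$ and $2W_{by}/m$, respectively.

**3. Fit each pair $(b,y)$.** For a nonnegative vector $c$, let $A_c(a)=\#\{x:c_x>a\}$. Call $c$ *admissible* if
$$A_c(a)+t\,[A_c(ah)-A_c(a)]\le D'\qquad\text{for all }a>0. \tag{4}$$
This is a discrete version of the differential equation in Section 3. An admissible vector has at most $D'$ nonzero entries, and it stays admissible if some entries are set to zero.

A *fit* assigns a mass $q_x\ge0$ and a vector $v'_x\in\mathbb H$ to each type in block $b$ with $n_x\ge1$. We require that at most $D$ masses are nonzero, that $(q_x|v'_x|)_x$ is admissible, and that
$$\sum_xq_x\le2\hat W_{by},\qquad q_x\le\frac{4n_x}{n},\qquad |v'_x-\hat v_x|\le\frac{\Lambda}{\sqrt{n_x}},\qquad \Bigl|\sum_xq_xv'_x-\hat\xi_{by}\Bigr|\le\Lambda\sqrt{\hat W_{by}/m}. \tag{5}$$
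If a fit exists, choose one by a fixed measurable rule that ignores the audit signs, and put $\hat p_{xy}=q_x$. All other entries of $\hat p$ are zero. Note that $\|\hat p\|_1\le2$.

To obtain the estimator $\tilde p$, normalize $\hat p$ if $\|\hat p\|_1>1$. Otherwise add the missing mass to an arbitrary entry.

**4. Audit the fit.** For $\epsilon\in(0,1)$ define
$$\hat r=\sum_{b,y}\Bigl|\hat\zeta_{by}-\sum_{x\in b}\hat\sigma_x\hat p_{xy}\Bigr|,\qquad r_0=5\sqrt{BN_Y/m},\qquad \hat\kappa=\frac{12\sqrt D}{\epsilon}\Bigl(\hat r+\frac{2r_0}{\epsilon}\Bigr).$$
The confidence set is
$$\hat\Theta=\Bigl\{p':\ \sum_{x,y}(\hat p_{xy}-p'_{xy})_+\le\hat\kappa\Bigr\}.$$

## B Proofs

We prove the three theorems first, and then the four lemmas that they use. By a *random support* we mean the set $\mathbf S$ of $s$ pairs $(x,y)$ drawn as in Theorem 1.

**Theorem** (Size of the identified set)**.**

*Proof.* *Part 1.* Put $\theta=(N_LN_Y+N_X)/(2s)$. We may assume $\theta<1$. The identified set is $\{p'\ge0:\Phi p'=\Phi p\}$, where $\Phi$ depends only on $z$, has $Ms$ columns, and has $r\le2\theta s$ linearly independent rows.

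Fix a positive cost vector $c$ such that no point $v$ makes more than $r$ of the inequalities $\Phi^\top v\le c$ tight. Almost every $c$ has this property. Let $p'$ minimize $c^\top p'$ over the identified set. The dual polyhedron $\{v\in\mathbb R^r:\Phi^\top v\le c\}$ has nonempty interior and contains no line, so the dual optimum is attained at a vertex. By complementary slackness, $p'$ is supported on the set $U$ of $r$ pairs whose inequalities are tight at that vertex.

The dual polyhedron does not depend on $p$. One more inequality makes it a polytope without removing any vertex. McMullen's upper bound theorem [14] states that an $r$-dimensional polytope with $f$ facets has at most
$$\binom{f-\lceil r/2\rceil}{\lfloor r/2\rfloor}+\binom{f-\lfloor r/2\rfloor-1}{\lceil r/2\rceil-1}$$
vertices. Here $f\le Ms+1$, so each term is at most $\sum_{i\le\theta s}\binom{Ms}{i}\le(eM/\theta)^{\theta s}$. The entropy of $U$ therefore satisfies $H(U)\le\theta s\log M+2s$.

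Lemma 4, applied to the indicator of $U$, gives $\mathbb E|\mathbf S\cap U|\le\theta s+4s/\log M$. The claim follows because $\mathrm{TV}(p,p')\ge1-|\mathbf S\cap U|/s$.

*Part 2.* For the lower bound, apply Part 1 to the first $N'=\lceil N_X/\log M\rceil$ types. Under (1), $N'/s\to0$ and $N'/k\to\infty$.

For the upper bound we use the moment-curve construction of [5]. Fix $\theta<\min(1,\delta/2)$ and put $\kappa=\lfloor N_L/2\rfloor-1$. Retain each type independently with probability $\theta$. Give a retained type $x$ a $\mathrm{Binomial}(2\kappa,t_x)$ label, where the $t_x\in(0,1)$ are distinct. Send all other types to one extra label.

For each $y$, the distribution of $(L,Y)$ then determines $\sum_{x\text{ retained}}p_{xy}P(t_x)$ for every polynomial $P$ of degree at most $2\kappa$. Suppose at most $\kappa$ retained types have $p_{xy}>0$. Taking $P(t)=\prod(t-t_x)^2$ over these types shows that every $p'\in\Theta(z,p)$ has $p'_{xy}=0$ for the other retained types. Interpolation then gives $p'_{xy}=p_{xy}$ for all retained $x$.

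Conditionally on a given type being retained, the supposition fails with probability at most $\mathbb P(1+\mathrm{Binomial}(k,\theta)>\kappa)=o(1)$. So the members of $\Theta(z,p)$ share expected mass at least $\theta-o(1)$. Let $\theta\uparrow\min(1,\delta/2)$. □

**Theorem** (Exact minimax risk)**.**

*Proof.* *Upper bound.* Use Appendix A. Let $p^\circ$ be $p$ with the rows of discarded types set to zero, and let $\Delta=\hat p-p^\circ$. Normalization removes mass at most $\|\Delta\|_1$ from $\hat p$, so
$$\mathrm{TV}(\tilde p,p)=1-\sum_{x,y}\min(\tilde p_{xy},p_{xy})\le1-\|p^\circ\|_1+2\|\Delta\|_1 .$$
We have $\mathbb E\|p^\circ\|_1=\theta$. Lemma 6 therefore bounds the risk by $1-\theta+2C/D+o(1)$. Let $D\to\infty$, and then let $\theta\uparrow1-R(\delta,\rho)$.

*Lower bound.* We bound a Bayes risk uniformly over fixed designs, which also covers random designs. Use only the first $N'=\lceil N_X/\log M\rceil$ types. Then $M'=N'/k$ satisfies $\log M'\sim\log M$.

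Fix $\eta\in(0,1]$, and let $T$ be the smallest power of four with $T\ge2m/s$. Draw a random support $\mathbf S$ on these types. Give its pairs independent weights $\omega_{xy}$, uniform on
$$\Omega=\{1+i/T:\ i=0,1,\dots,\lfloor\eta T\rfloor\}.$$
Put $\omega=0$ off $\mathbf S$, and let $p=\omega/\|\omega\|_1\in\mathcal P_k$.

Give the statistician the row sums $\mathbf W=(\sum_y\omega_{xy})_x$ and conditionally independent counts
$$Z_{\ell y}\sim\mathrm{Poisson}\Bigl(T\sum_x\omega_{xy}z(\ell\mid x)\Bigr).$$
The row sums determine the marginal of $X$, so they suffice to simulate $\mathcal D^X$ for any $n$. The total count has mean at least $2m$, so it is at least $m$ with probability $1-o(1)$. On that event, $m$ of the counted items, drawn without replacement, have the distribution of $\mathcal D^Y$. It therefore suffices to consider randomized estimators $\tilde p$ based on $(\mathbf W,\mathbf Z)$.

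The vector $T\mathbf W$ has $N'$ nonnegative integer entries with sum at most $2sT$. Hence
$$H(\mathbf W)\le N'\log\bigl(e(1+2sT/N')\bigr)=O(N'\log M+s)=O(s).$$
The supports, weights and counts are independent across $y$. Lemma 5, with $M'$ in place of $M$, gives
$$I(\mathbf S;\mathbf W,\mathbf Z)\le H(\mathbf W)+I(\mathbf S;\mathbf Z)\le\bigl(\delta(1-e^{-\rho/2})+o(1)\bigr)\,s\log M'.$$

Put $v_{xy}=\min(1,s\tilde p_{xy})$, so that $\sum v_{xy}\le s$. Since $p_{xy}\le(1+\eta)/s$,
$$1-\mathrm{TV}(\tilde p,p)\le\frac{1+\eta}{s}\sum_{(x,y)\in\mathbf S}v_{xy}.$$
By Lemma 4, the right side has expectation at most $(1+\eta)\delta(1-e^{-\rho/2})+o(1)$. Let $\eta\downarrow0$. □

**Theorem** (Confidence sets)**.**

*Proof.* Use Appendix A. Let $p$ be arbitrary, and define $p^\circ$ and $\Delta$ as in the preceding proof.

Let $\mathcal F$ be generated by all design variables except $\sigma$, together with the data after the signs of the audit labels are erased. The distribution of the erased data does not depend on $\sigma$. So, given $\mathcal F$, the $\sigma_x$ are still independent and uniform. The quantities $n_x$, $\hat p$ and $\Delta$ are $\mathcal F$-measurable.

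Write $\Delta_{by}=(\Delta_{xy})_{x\in b}$, and put
$$r=\sum_{b,y}|\langle\sigma,\Delta_{by}\rangle|,\qquad V=\sum_{b,y}|\Delta_{by}| .$$

*The statistic $\hat r$ estimates $r$.* By Cauchy–Schwarz, $\sum_{b,y}\mathbb E|\hat\zeta_{by}-\zeta_{by}|\le\sqrt{2BN_Y/m}$. Given $\mathcal F$ and $\sigma$, the errors $\hat\sigma_x-\sigma_x$ are independent and centered, with variances at most $1/n_x$. By (5), the sum $\sum_{x\in b}(\hat\sigma_x-\sigma_x)\hat p_{xy}$ has conditional variance at most $(4/n)\sum_{x\in b}\hat p_{xy}$. Its expected absolute values therefore total at most $\sqrt{8BN_Y/n}$ over all $(b,y)$. As $n\ge m$,
$$\mathbb E|\hat r-r|\le r_0. \tag{6}$$

*Coverage.* Ball's theorem [15] states that hyperplane sections of the unit cube have volume at most $\sqrt2$. Equivalently, $\langle\sigma,w\rangle$ has density at most $1/\sqrt2$ for every unit vector $w$. Fix $\tau>0$, and call a pair with $\Delta_{by}\neq0$ *missed* if $|\langle\sigma,\Delta_{by}\rangle|\le2\tau|\Delta_{by}|$. Given $\mathcal F$, each pair is missed with probability at most $3\tau$.

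If $r<\tau V$, the missed pairs contribute more than half of $V$. By Markov's inequality, this has probability at most $6\tau$. Take $\tau=\epsilon/12$, and apply Markov's inequality to (6) as well. With probability at least $1-\epsilon$,
$$V\le\frac{12}{\epsilon}\Bigl(\hat r+\frac{2r_0}\epsilon\Bigr).$$
The array $\hat p$ vanishes on discarded types and has at most $D$ nonzero entries for each $(b,y)$. On this event, therefore, $\sum(\hat p_{xy}-p_{xy})_+\le\sqrt D\,V\le\hat\kappa$, so $p\in\hat\Theta$.

*Diameter.* Any two members of $\hat\Theta$ share mass at least $\|\hat p\|_1-2\hat\kappa$. Taking the empty set to have diameter zero,
$$\operatorname{diam}\hat\Theta\le1-\|p^\circ\|_1+\|\Delta\|_1+2\hat\kappa .$$
We have $r\le\|\Delta\|_1$ and $r_0\to0$. For $p\in\mathcal P_k$, Lemma 6 and (6) give
$$\mathbb E\operatorname{diam}\hat\Theta\le1-\theta+\frac CD+\frac{24C}{\epsilon\sqrt D}+o(1).$$
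Take $\epsilon=D^{-1/4}$. Choosing the constants in (3) first and $D$ afterwards makes $\epsilon$ arbitrarily small and this bound arbitrarily close to $R(\delta,\rho)$. A diagonal choice of constants gives a single sequence of procedures.

*Optimality.* Given any confidence set with coverage $1-\epsilon$, use one of its members as an estimator. Its risk is at most $\mathbb E\operatorname{diam}\hat\Theta+\epsilon$, and Theorem 2 applies. □

**Lemma 4** (Overlap)**.** *Let $M>1$, let $\mathbf S$ be a random support, and let the array $v$, with entries in $[0,1]$, be a function of a random variable $O$. Then*
$$\log M\cdot\mathbb E\sum_{e\in\mathbf S}v_e\ \le\ I(\mathbf S;O)+\mathbb E\sum_ev_e .$$

*Proof.* A fixed set of $j$ pairs lies in $\mathbf S$ with probability at most $M^{-j}$. For fixed $v$, expanding the product therefore gives
$$\mathbb E\prod_{e\in\mathbf S}\bigl(1+(M^{v_e}-1)\bigr)\le\prod_e\Bigl(1+\frac{M^{v_e}-1}{M}\Bigr)\le\exp\sum_ev_e .$$
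Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ with $f=\log M\sum_{e\in\mathbf S}v_e$. Take $P$ to be the posterior of $\mathbf S$ given $O$ and $Q$ to be its prior, and average over $O$. □

The next lemma is the core of the lower bound. Following information along a sequence of noise levels is in the spirit of [16]. The subsample $U'$ in Step 3 is an instance of Maurey's empirical method [17].

**Lemma 5** (Information in any design)**.** *Fix $\eta\in(0,1]$ and $\Gamma\ge1$. Let $M\ge16$ and $T=4^J\le M^\Gamma$, and let $z$ be any design on $Mk$ types with $d\le\Gamma k$ experiments. Let $S$ be a uniformly random set of $k$ types, with independent weights $\omega_x$ uniform on $\Omega$. Put $\lambda_\ell=\sum_{x\in S}\omega_xz(\ell\mid x)$, and let $Z_\ell\sim\mathrm{Poisson}(T\lambda_\ell)$ be conditionally independent. Then*
$$I(S;Z)\le d\log M\Bigl(1-\exp\Bigl\{-\frac{\log T}{2\log M}\Bigr\}\Bigr)+O(k\log\log M),$$
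*where the constant depends only on $\eta$ and $\Gamma$.*

*Proof.* Put $\Lambda=\log M$ and $\lambda^0_\ell=\sum_{x\in S}z(\ell\mid x)$. Then $\lambda^0_\ell\le\lambda_\ell\le2\lambda^0_\ell$ and $\sum_\ell\lambda^0_\ell=k$. Define a matrix indexed by $S$:
$$G_{xx'}=\sum_{\ell:\lambda_\ell^0>0}\frac{z(\ell\mid x)\,z(\ell\mid x')}{\lambda^0_\ell}.$$
By Cauchy–Schwarz, $0\preceq G\preceq I$. Let $\chi_1,\dots,\chi_k$ be its eigenvalues. For $0\le j\le J$ and $\tau=4^j$, define
$$V_j=\bigl(\lfloor\sqrt{\tau\lambda_\ell}\rfloor\bigr)_{\ell\le d},\qquad w_j=\tfrac12\,\mathbb E\log\det(I+\tau G),\qquad a_j=\mathbb E\sum_i\frac{\tau\chi_i}{1+\tau\chi_i},$$
and put $F_j=H(V_j)-w_j$.

Here $V_j$ describes the intensities at the $j$th resolution. The term $w_j$ accounts for the entropy due to the weights, and $a_j$ counts the directions in which the weights are visible.

*Step 1: $I(S;Z)\le F_J+O(k)$.*

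We have $\mathrm{KL}(\mathrm{Poisson}(a)\|\mathrm{Poisson}(b))\le(a-b)^2/b$. Comparing $Z_\ell$ with a Poisson variable of mean $(V_{J,\ell}+1)^2$ gives $I(S;Z\mid V_J)\le4d$. Thus
$$I(S;Z)\le H(V_J)-H(V_J\mid S)+4d .$$

Fix $S$, and suppose that two weight vectors $\omega,\omega'$ give the same $V_J$. Their intensities satisfy
$$T|\lambda_\ell-\lambda'_\ell|\le\sqrt{T\lambda_\ell}+\sqrt{T\lambda'_\ell}\le\sqrt{8T\lambda^0_\ell}.$$
It follows that $(\omega-\omega')^\top(I+TG)(\omega-\omega')\le k+8d$.

Attach the cube $\omega'+[0,1/T)^k$ to each such $\omega'$. These cubes are disjoint. Since $G\preceq I$, each has diameter at most $\sqrt{2k}$ in the norm defined by $I+TG$. They therefore lie in an ellipsoid of volume $e^{O(k)}\det(I+TG)^{-1/2}$.

Each cube has volume $T^{-k}$, and each weight vector has probability at most $(\eta T)^{-k}$. So, given $S$, every value of $V_J$ has probability at most $e^{O(k)}\det(I+TG)^{-1/2}$. Hence $H(V_J\mid S)\ge w_J-O(k)$.

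*Step 2: $F_{j+1}-F_j\le(d-a_j)\log2$.*

Each coordinate of $V_{j+1}$ equals $2V_{j,\ell}$ or $2V_{j,\ell}+1$, so $H(V_{j+1})\le H(V_j)+d\log2$. With $y=\tau\chi_i/(1+\tau\chi_i)\in[0,1]$, concavity gives
$$\tfrac12\log\frac{1+4\tau\chi_i}{1+\tau\chi_i}=\tfrac12\log(1+3y)\ge y\log2 .$$
Summing over $i$ and taking expectations gives $w_{j+1}-w_j\ge a_j\log2$.

*Step 3: $F_j\le a_j\Lambda+O(k\log\Lambda)$.*

We describe $V_j$ in stages and bound the entropy of each.

(a) *Noise scales.* Let $\mu_\ell$ be the power of two in $[1+\tau\lambda^0_\ell,\ 2(1+\tau\lambda^0_\ell))$. The exponents $\log_2\mu_\ell$ are nonnegative integers with sum at most $d+d\log_2(1+\tau k/d)=O(k\Lambda)$. Counting such vectors gives $H(\mu)=O(k\log\Lambda)$.

Define vectors in $\mathbb R^d$ by
$$f_x=\bigl(\tau z(\ell\mid x)/\sqrt{\mu_\ell}\bigr)_\ell,\qquad \xi=\sum_{x\in S}\omega_xf_x .$$
The Gram matrix of $(f_x)_{x\in S}$ is at most $\tau G$ in the semidefinite order.

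Given $\mu_\ell$ and $\lfloor\xi_\ell\rfloor$, the number $\tau\lambda_\ell$ lies in a known interval of length $\sqrt{\mu_\ell}$ and exceeds $\mu_\ell/2-1$. Treating $\mu_\ell\le4$ and $\mu_\ell>4$ separately, we see that its square root lies in an interval of length at most $\sqrt2$. Hence $H(V_j\mid\mu,\lfloor\xi\rfloor)\le d\log3$.

(b) *A spanning subset.* Choose $U\subseteq S$ to maximize
$$(1+\Lambda)^{-|U|}\det\Sigma,\qquad\text{where }\Sigma=I+\sum_{x\in U}f_xf_x^\top,$$
breaking ties by a fixed rule. Adding or removing one element cannot increase this quantity. Also $f_x^\top\Sigma^{-1}f_x\le1$ for $x\in U$. The determinant formula for a rank-one update thus gives
$$f_x^\top\Sigma^{-1}f_x\le\Lambda\quad(x\in S),\qquad f_x^\top\Sigma^{-1}f_x\ge\frac{\Lambda}{1+\Lambda}\quad(x\in U). \tag{7}$$
The ordered nonzero eigenvalues of $\Sigma-I$ are bounded by those of $\tau G$. Therefore
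$$\det\Sigma\le\det(I+\tau G),\qquad \sum_{x\in U}f_x^\top\Sigma^{-1}f_x=\operatorname{tr}(I-\Sigma^{-1})\le\sum_i\frac{\tau\chi_i}{1+\tau\chi_i}.$$
With (7), this gives $\mathbb E|U|\le(1+1/\Lambda)a_j$.

For $i\le k$ we have $\log\binom{Mk}{i}\le i\Lambda+k$. So any random set of at most $k$ types has entropy at most $\Lambda$ times its expected size, plus $O(k)$. Since $a_j\le k$, we obtain $H(U)\le a_j\Lambda+O(k)$.

(c) *A center.* Form $U'$ by keeping each element of $S$ with probability $1/\Lambda$, independently of everything else. The same counting bound gives $H(U')=O(k)$.

Let $\bar\omega$ be the mean weight, and put $\xi'=\Lambda\bar\omega\sum_{x\in U'}f_x$. Given $S$, the vector $\xi-\xi'$ is a combination of the $f_x$ with independent centered coefficients, each of variance at most $5\Lambda$. By (7),
$$\mathbb E\,(\xi-\xi')^\top\Sigma^{-1}(\xi-\xi')\le5k\Lambda^2 .$$

(d) *The remainder.* Both $\Sigma$ and $\xi'$ are determined by $(\mu,U,U')$. Add an independent uniform point of $[0,1)^d$ to $\lfloor\xi\rfloor$. The result is within $\sqrt d$ of $\xi$, and its conditional differential entropy equals $H(\lfloor\xi\rfloor\mid\mu,U,U')$. Bound this by the cross-entropy against $\mathcal N(\xi',\Lambda^2\Sigma)$. Since $\Sigma\succeq I$,
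$$H(\lfloor\xi\rfloor\mid\mu,U,U')\le\tfrac12\mathbb E\log\det\Sigma+\tfrac d2\log(2\pi\Lambda^2)+5k+d\le w_j+O(k\log\Lambda).$$

Adding the bounds in (a)–(d) gives $H(V_j)\le w_j+a_j\Lambda+O(k\log\Lambda)$, as required.

*Step 4: the recursion.*

The entries of $V_0$ sum to at most $2k$, so $F_0\le H(V_0)=O(k)$. Choose $E=O(k\log\Lambda)$ to dominate both $F_0$ and the error in Step 3. Then $a_j\ge(F_j-E)/\Lambda$, and Step 2 gives
$$F_{j+1}-E\le\Bigl(1-\frac{\log2}{\Lambda}\Bigr)(F_j-E)+d\log2 .$$
By induction,
$$F_J\le E+d\Lambda\Bigl[1-\Bigl(1-\frac{\log2}{\Lambda}\Bigr)^J\Bigr].$$
Since $J\log2=\frac12\log T=O(\Lambda)$, the power equals $\exp\{-\log T/(2\Lambda)\}+O(1/\Lambda)$. Step 1 completes the proof. □

**Lemma 6** (Accuracy of the fit)**.** *Assume (1) and (3). There is a constant $C$, independent of $D$, such that for every sufficiently large fixed $D$ the procedure in Appendix A satisfies*
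$$\sup_{p\in\mathcal P_k}\mathbb E\|\hat p-p^\circ\|_1\le C/D+o(1).$$

*Proof.* All estimates below are uniform over $p\in\mathcal P_k$. Call a pair $(b,y)$ *typical* if:

- $W_{by}\ge1/(s\Lambda)$;
- block $b$ contains at most $M\Lambda$ types;
- the vector $c=(p_{xy}|v_x|)_{x\in b}$ is admissible.

Typicality depends only on the retained set, the blocks and the exponents.

*Step 1: atypical pairs have expected total mass at most $O(1/D)+o(1)$.*

Pairs that fail the first condition have total mass at most $BN_Y/(s\Lambda)=o(1)$. For the other two conditions, it suffices to fix $x$ and $y$, condition on $x$ being retained, and bound the probability that the block of $x$ fails. This block contains $O(M)$ types in expectation, so the second condition fails with probability $o(1)$.

For the third condition, put $\vartheta=1/(1-e^{-g})$, and let $\Psi$ be the distribution function of the exponents. It satisfies $\Psi'\le\vartheta-\Psi$ almost everywhere on $\mathbb R$. Hence
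$$\Psi(u)+t\,[\Psi(u+1/t)-\Psi(u)]\le\vartheta\qquad\text{for all }u\in\mathbb R. \tag{8}$$
Condition on the membership of the block, and let $K$ be the number of its types $x'$ with $p_{x'y}>0$. For each of them,
$$\mathbb P(c_{x'}>a)=\Psi\bigl(\log(p_{x'y}/a)/\Lambda\bigr).$$
By (8), the left side of (4) has expectation at most $\vartheta K$, whatever the sizes of the entries of $p$. It is therefore at most $\vartheta K+2tQ$ for all $a$, where
$$Q=\sup_a|A_c(a)-\mathbb EA_c(a)| .$$
The $c_{x'}$ are independent. Symmetrizing, sorting them, and applying Doob's $L^2$ inequality gives $\mathbb EQ^2\le16K$.

Finally, $K$ is stochastically dominated by $1+\mathrm{Binomial}(k,\theta/B)$, whose mean tends to $1+\theta(D+3)/\delta$. By (3), $\vartheta\theta/\delta<1-4/t$. So for large $D$, the number $D'$ exceeds $\vartheta$ times this mean by a fixed multiple of $D$. Chebyshev's inequality gives $\mathbb P(\vartheta K+2tQ>D')=O(1/D)$.

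*Step 2: a typical pair has a fit.*

Condition on the retained set, the blocks and the exponents, and fix a typical pair. Drop the subscripts $b,y$ from $W$ and $\xi$, and put $\nu=\Lambda\sqrt{W/m}$. Since $mW\ge M^{\rho-o(1)}$,
$$\nu\le WM^{-\rho/2+o(1)}. \tag{9}$$
The following events hold together with probability $1-o(1)$:

- $W/2\le\hat W\le2W$ and $|\hat\xi-\xi|\le\nu/4$, by Chebyshev's inequality.
- $n_x\ge np_{xy}/4$ for each type in the block with $p_{xy}\ge\Lambda/m$. There are at most $D$ such types, and each has $np_{xy}\ge\Lambda$, so Chebyshev's inequality applies again.
- $|\hat v_x-v_x|\le\Lambda/\sqrt{n_x}$ for every type in the block with $n_x\ge1$. Hoeffding's inequality bounds each failure probability by $C_De^{-\Lambda^2/C_D}$ for a constant $C_D$, and there are at most $M\Lambda$ types.

On these events, take $v'_x=v_x$. Take $q_x=p_{xy}$ if $p_{xy}\ge\Lambda/m$, and $q_x=0$ otherwise. The omitted mass is at most $D\Lambda/m=o(\nu)$, so this is a fit.

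*Step 3: every fit is accurate.*

On the same events, (5) and $n\ge m$ show that every fit satisfies
$$q_x|v'_x-v_x|\le\frac{2\Lambda q_x}{\sqrt{n_x}}\le2\Lambda\sqrt{4q_x/n}\le8\nu .$$
Put $c'_x=q_x|v'_x|$, with $c'_x=q_x=0$ when $n_x=0$. Then
$$\bigl|c'_x-q_x|v_x|\bigr|\le8\nu,\qquad |q_xv'_x-c'_x\phi_x|\le16\nu .$$
At most $D$ masses are nonzero and $\xi=\sum_xc_x\phi_x$, so
$$\Bigl|\sum_x(c'_x-c_x)\phi_x\Bigr|\le(16D+2)\nu .$$
The directions are independent of the variables on which we conditioned. By Lemma 7, with probability $1-o(1)$, every fit has $\max_x|c'_x-c_x|\le(16D+2)\nu M^{1/t}$.

Since $|v_x|\ge M^{-g}$, it follows from (3) and (9) that
$$|q_x-p_{xy}|\le(16D+10)\,\nu M^{g+1/t}=o(W).$$
At most $2D$ of these differences are nonzero, so the $\ell_1$ error on this pair is $o(W)$.

*Step 4: summation.*

On every pair, whatever the outcome, the error is at most $W+2\hat W\le3W+2|\hat W-W|$. Also
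$$\sum_{b,y}\mathbb E|\hat W_{by}-W_{by}|\le\sqrt{BN_Y/m}=o(1).$$
Use this bound on the atypical pairs and on the typical pairs where Step 2 or Step 3 fails. Use Step 3 on the rest. Since $\sum_{b,y}W_{by}\le1$, the lemma follows. □

**Lemma 7** (Stability)**.** *Fix $t\ge5$ and $D\ge2$. Let at most $M\log M$ types have independent directions $\phi_x$, uniform on the unit sphere of $\mathbb H$. Fix an admissible vector $c$ and a number $\nu>0$. With probability $1-o(1)$ as $M\to\infty$, uniformly in $c$ and $\nu$, every admissible $c'$ satisfies*
$$\Bigl|\sum_x(c'_x-c_x)\phi_x\Bigr|\le\nu\quad\Longrightarrow\quad\max_x|c'_x-c_x|\le\nu/h .$$

*Proof.* Take $M$ large enough that $h<1/2$, and suppose that $c'$ violates the implication. Let $x^*$ maximize $|c'_x-c_x|$, and write the maximum as $a/2$. Then $\nu<ah/2$. Define
$$A=A_c(3a/2),\qquad r=(D'-A)/t,$$
$$U=\{x:c_x>ah\},\qquad U'=\{x\notin U:c'_x>ah\}.$$

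Every type counted by $A$ has $c'_x>a$, so $A_{c'}(a)\ge A$. Every type in $U'$ has $ah<c'_x\le ah+a/2\le a$. Admissibility of $c'$ therefore gives $|U'|\le r$.

Since $ah\ge(3a/2)h^2$, two applications of (4) to $c$ give $|U|\le A+2r$. Hence
$$|U\cup U'|\le A+3r\le D'+3D/t<D .$$

Outside $U\cup U'$, each difference $|c'_x-c_x|$ is at most $ah$, and at most $2D$ of them are nonzero. In particular $x^*\in U\cup U'$. Dividing the assumed inequality by $a/2$ gives
$$\operatorname{dist}\bigl(\phi_{x^*},\ \operatorname{span}\{\phi_x:x\in U\cup U',\ x\ne x^*\}\bigr)\le(4D+1)h. \tag{10}$$

We now take a union bound. Fix $(A,U,U',x^*)$ obeying the size bounds above. The span in (10) is independent of $\phi_{x^*}$ and has codimension at least $D-A-3r$. So (10) has probability $O(h^{D-A-3r})$, with a constant depending only on $D$.

There are at most $D+1$ choices for $A$. There are at most $D+1$ choices for $U$, because it is a level set of the fixed vector $c$. There are at most $(1+M\log M)^r$ choices for $U'$, and at most $D$ for $x^*$. Up to constants and powers of $\log M$, the union bound for each $A$ is $M$ raised to the power
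$$r-\frac{D-A-3r}{t}=\frac{D'-D+3r}{t}\le-\frac{D}{t^2}.$$
This exponent is negative, so the probability of a violation tends to zero. □
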